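\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fE}{\mathfrak{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On a coupling between random matrix models with and without external source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that an external source of rank $m$ acts on a random matrix model as a random perturbation of rank at most $3m$.
This holds for real symmetric, Hermitian and quaternion self-dual matrices of any size, and for any weight function for which the models are defined.
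The constant $3$ is optimal.
In the same coupling the eigenvalues of the two models satisfy Weyl's inequalities for a perturbation with the signature of the source.
For Hermitian and quaternion matrices we also show that interlacing between the eigenvalues of any two sources is inherited, under a suitable coupling, by the eigenvalues of the two models.
This last statement is false for real symmetric matrices.
\end{abstract}

\section{Introduction}

This paper concerns the relation between random matrix models that have the same weight function but external sources of different ranks.
Baik and Wang \cite{BW} expressed the gap probabilities of a Hermitian model of rank $m$ as a determinant of those of rank one models.
Their identity is exact and holds for every weight, but it is an alternating sum and does not compare the matrices themselves.
We ask whether there is an equally general relation between the matrices: \emph{is an external source of low rank always a perturbation of low rank?}
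The answer is yes, with a loss of a factor of exactly $3$ in the worst case.

\bigskip

The models are as follows.
Let $\F$ be the real numbers, the complex numbers or the quaternions, and let $\beta=1,2$ or $4$ accordingly.
Let $\HH_d$ and $\UU_d$ be the sets of self-adjoint and of unitary $d\times d$ matrices over $\F$. By $\Tr$ we mean the real part of the trace, and eigenvalues are listed in decreasing order.
A weight is a nonnegative, locally integrable function $W$ on $\R$ which is not almost everywhere zero.
For a source $A\in\HH_d$, let $M_A$ be a random matrix in $\HH_d$ with distribution
\begin{equation}\label{eq:model}
	\frac1{Z(A)}\, e^{\Tr(AM)}\prod_{j=1}^d W(\lambda_j(M))\, dM .
\end{equation}
We always assume that $Z$ is finite for the sources under discussion.
A coupling of two models is a realization of both on one probability space.

Two weights admit an evident coupling.
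If $W(x)=e^{-x^2/2}$, we can take $M_A=M_0+A$.
If $W(x)=x^\alpha e^{-x}$ on $(0,\infty)$ and $A<I$, we can take $M_A=(I-A)^{-1/2}M_0(I-A)^{-1/2}$.
When $A$ has rank $m$, the difference $M_A-M_0$ has rank $m$ in the first case and at most $2m$ in the second.
Both formulas depend on the special form of the weight.

For a vector $\lambda$ we set $N_\lambda(x):=\#\{j:\lambda_j>x\}$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\beta\in\{1,2,4\}$ and let $W$ be any weight.
Suppose that $A$ has $p$ positive and $q$ negative eigenvalues, and set $m=p+q$.
There is a coupling in which, almost surely,
\begin{equation}\label{eq:main}
	M_A=R^*(M_0+P)R ,
\end{equation}
where $P\in\HH_d$ has at most $p$ positive and at most $q$ negative eigenvalues, and $R\in\UU_d$ satisfies $\rank(R-I)\le m$.
In particular
\begin{equation}\label{eq:rank}
	\rank(M_A-M_0)\le 3m ,
\end{equation}
and the eigenvalues $\lambda$ of $M_0$ and $\mu$ of $M_A$ satisfy
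\begin{equation}\label{eq:interlace}
	-q\le N_\mu(x)-N_\lambda(x)\le p \qquad\text{for all } x\in\R .
\end{equation}
\end{thm}

The matrices $P$ and $R$ are random, and they need not be independent of $M_0$.
For a positive source of rank one, \eqref{eq:interlace} reads $\mu_1\ge\lambda_1\ge\mu_2\ge\cdots\ge\mu_d\ge\lambda_d$.
The bound \eqref{eq:rank} cannot be improved.

\begin{thm}\label{thm:sharp}
Let $\beta\in\{1,2,4\}$, $m\ge1$, $d\ge 3m$ and $\epsilon>0$.
There are a bounded, compactly supported weight and a source $A\ge0$ of rank $m$ such that
$\Prob(\rank(M_A-M_0)\ge 3m)>1-\epsilon$ in every coupling.
\end{thm}

Next we compare two arbitrary sources.
The rank of $M_B-M_A$ cannot be bounded in terms of the rank of $B-A$ alone (Remark~\ref{rmk:two}).
The statement about eigenvalues does extend, but only in two of the three symmetry classes.

\begin{thm}\label{thm:two}
\textup{(a)} Let $\beta\in\{2,4\}$ and let $W$ be any weight.
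Let $A\in\HH_d$ and $B\in\HH_{d'}$ have eigenvalues $a$ and $b$, and suppose that $-q\le N_b-N_a\le p$ on $\R$ for some integers $p,q\ge0$.
Then the eigenvalues $\lambda$ of $M_A$ and $\mu$ of $M_B$ can be coupled so that \eqref{eq:interlace} holds almost surely.

\textup{(b)} For $\beta=1$ this is false. There are a weight and numbers $0<t<t'$ such that, for $A=\diag(t,0)$ and $B=\diag(t',0)$, no coupling satisfies $\lambda_2\le\mu_2$ almost surely.
\end{thm}

By Weyl's inequalities, the hypothesis of (a) holds if $B-A$ has at most $p$ positive and $q$ negative eigenvalues.
By Cauchy's interlacing theorem, it holds with $(p,q)=(d'-d,0)$ if $A$ is a principal submatrix of $B$.
So both classical theorems pass from the sources to the models.

Let us return to the identity of Baik and Wang.
Write $\fE_d(a_1,\dots,a_m;E;s)$ for the expectation of $\prod_{j}(1-s\chi_E(\lambda_j(M_A)))$ when the nonzero eigenvalues of $A\in\HH_d$ are $a_1,\dots,a_m$, and $\bar\fE_d$ for its ratio to the same expectation with $A=0$.
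For $\beta=2$ and distinct $a_k$, the identity is
\begin{equation}\label{eq:BW}
	\bar\fE_d(a_1,\dots,a_m;E;s)=\frac{\det[\Gamma_{d-j}(a_k)\,\bar\fE_{d-j+1}(a_k;E;s)]_{j,k=1}^m}{\det[\Gamma_{d-j}(a_k)]_{j,k=1}^m},
\end{equation}
where $\Gamma_j(a)$ is the integral of $e^{ax}W(x)$ against the $j$th orthonormal polynomial.
If the $a_k$ are positive, Theorem~\ref{thm:two}(a) with $(p,q)=(m-1,0)$ couples the model on the left to each of the $m^2$ rank one models on the right.
Hence for $E=(x,\infty)$, $0\le s\le1$ and $1\le j,k\le m$,
\begin{equation*}
	(1-s)^{m-1}\fE_{d-j+1}(a_k;E;s)\le \fE_d(a_1,\dots,a_m;E;s)\le \fE_{d-j+1}(a_k;E;s).
\end{equation*}

In all three classes, and for $a_k$ of any sign, \eqref{eq:interlace} shows that the source changes the number of eigenvalues in every interval by at most $m$.
Thus $|\log\bar\fE_d|\le m|\log(1-s)|$ when $E$ is an interval and $s<1$.
It also follows that a limit law for the number of eigenvalues of $M_0$ in an interval, centered and divided by $\sigma_d$, holds for $M_A$ whenever $\rank A=o(\sigma_d)$, however strong the source is.
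This applies, for example, to the central limit theorem of \cite{BMP} for regular one-cut analytic potentials, where $\sigma_d$ is of order $\sqrt{\log d}$.

For the Gaussian and Laguerre weights, couplings over the source are a standard tool; see for instance \cite{FR,BV}.
For general weights, the relations between different ranks that we know of are of two kinds.
The first are algebraic formulas for $\beta=2$, such as \eqref{eq:BW} and the kernel formulas of \cite{Baik,GKM}.
The second are asymptotic results for analytic potentials: for fixed rank in \cite{BW1,BW2}, for slowly growing rank in \cite{BBLP}, and for rank one with $\beta=1,4$ in \cite{Wang}.
We have not found a coupling for general weights in the literature, even in rank one.
Our proof uses the monotone coupling method of Holley \cite{Holley}, in the form familiar for height functions and non-intersecting paths \cite{CEP,CH}.
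It reduces the problem to inequalities for spherical integrals in which the weight does not appear.
The inequality behind Theorem~\ref{thm:main} is Proposition~\ref{prop:gradient}, whose proof needs no explicit formula for the spherical integral.

\section{Proof}

Set $\theta:=\beta/2$, $\Delta(\lambda):=\prod_{i<j}(\lambda_i-\lambda_j)$ and $\CC_d:=\{\lambda\in\R^d:\lambda_1>\dots>\lambda_d\}$.
Let $a$ be the vector of eigenvalues of $A$, let $\Lambda=\diag(\lambda)$, and define
\begin{equation}\label{eq:S}
	S(a,\lambda):=\int_{\UU_d}e^{\Tr(\Lambda UAU^*)}\,dU,\qquad F_a(\lambda):=\Delta(\lambda)^\beta S(a,\lambda),
\end{equation}
where $dU$ is the Haar probability measure. The function $S$ is smooth and positive.
With $w(dx)=W(x)dx$, the matrix $M_A$ is distributed as $U^*\Lambda U$, where the law of $(U,\lambda)\in\UU_d\times\CC_d$ is proportional to
\begin{equation}\label{eq:joint}
	e^{\Tr(\Lambda UAU^*)}\Delta(\lambda)^\beta\,dU\prod_{j}w(d\lambda_j).
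\end{equation}
So the law of the eigenvalues is proportional to $F_a(\lambda)\prod_j w(d\lambda_j)$.

Formula \eqref{eq:joint} defines $M_A$ for every finite, compactly supported measure $w$ with at least $d$ points in its support.
Among such measures on a fixed compact set, the law of $M_A$ is weakly continuous in $w$.
We will construct examples with atomic $w$ and then replace the atoms by narrow bumps of the same mass. We call this \emph{smoothing}.

For decreasing vectors $\lambda\in\R^d$ and $\mu\in\R^{d'}$, we write $\mu\preceq_p\lambda$ if $N_\mu\le N_\lambda+p$ on $\R$.
Equivalently, $d'\le d+p$ and $\mu_{j+p}\le\lambda_j$ for $1\le j\le d'-p$. This is a closed condition.
The relation \eqref{eq:interlace} says that $\mu\preceq_p\lambda$ and $\lambda\preceq_q\mu$.

Suppose that $\lambda\in\CC_d$, $\mu\in\CC_{d'}$, $\mu\preceq_p\lambda$ and $\mu_{k+p}=\lambda_k=x$. Then
\begin{equation}\label{eq:vdm}
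	\partial_{k+p}\log\Delta(\mu)+\sum_{j\le p}\frac1{\mu_j-x}
	\;\le\;\partial_k\log\Delta(\lambda)-\sum_{j>d'-p}\frac1{x-\lambda_j},
\end{equation}
and both sums displayed are nonnegative.
Indeed, the two sides of \eqref{eq:vdm} equal $\sum (x-\mu_{j+p})^{-1}$ and $\sum(x-\lambda_j)^{-1}$, taken over $j\le d'-p$ with $j\ne k$.
For each such $j$ the points $\mu_{j+p}\le\lambda_j$ lie on the same side of $x$, and $y\mapsto(x-y)^{-1}$ increases on each side.

\subsection{Coupling criterion}

Let $a\in\R^d$ and $b\in\R^{d'}$. We write $F_b\preceq_p F_a$ if $d'\le d+p$ and
\begin{equation}\label{eq:drift}
	\partial_{k+p}\log F_b(\mu)\le\partial_k\log F_a(\lambda)
\end{equation}
for all $\lambda\in\CC_d$, $\mu\in\CC_{d'}$ and $k$ such that $\mu\preceq_p\lambda$ and $\mu_{k+p}=\lambda_k$.

\begin{prop}\label{prop:coupling}
Suppose that $F_b\preceq_pF_a$ and $F_a\preceq_qF_b$.
Then for every weight, the eigenvalues $\lambda$ of $M_A$ and $\mu$ of $M_B$ can be coupled so that \eqref{eq:interlace} holds almost surely.
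\end{prop}

\begin{proof}
The existence of a coupling supported on a given closed set is preserved under weak convergence of the two marginals.
We may therefore restrict $W$ to a compact interval, and then replace it by a measure with positive masses at finitely many points $x_1<\dots<x_n$, where $n>\max(d,d')$.
Now $\lambda$ and $\mu$ are random subsets of $\{x_1,\dots,x_n\}$ of sizes $d$ and $d'$, and all such subsets have positive probability.

Consider the following Markov chain for $\lambda$.
Choose $i\in\{1,\dots,n-1\}$ and $\xi\in[0,1]$ uniformly and independently.
If exactly one of $x_i,x_{i+1}$ is occupied, compute the conditional probability that this particle is at $x_{i+1}$, given the occupation of all other sites.
Put the particle at $x_{i+1}$ if $\xi$ is less than this probability, and at $x_i$ otherwise.
If neither or both sites are occupied, do nothing.
The chain is irreducible and aperiodic, and it preserves the law of $\lambda$.

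Run it together with the analogous chain for $\mu$, using the same $(i,\xi)$.
Start with both sets packed to the right. Then \eqref{eq:interlace} holds initially, since $-q\le d'-d\le p$.
It suffices to show that each step preserves \eqref{eq:interlace}, for then any subsequential limit of the joint law is a coupling of the required kind.
By symmetry we only consider the relation $\mu\preceq_p\lambda$.

Fix $x_0<x_1$, and set $h(l):=N_\lambda(x_l)+p$ and $h'(l):=N_\mu(x_l)$, so that $h'\le h$.
A step changes only $h(i)$ and $h'(i)$. The possible new values of $h(i)$ are the one or two integers in
\begin{equation*}
	\big[\max\{h(i+1),h(i-1)-1\},\ \min\{h(i+1)+1,h(i-1)\}\big].
\end{equation*}
Both endpoints are nondecreasing functions of $h$.
Hence $h'\le h$ can be violated only if $h$ and $h'$ have the same set of two possible values.
In that case each configuration has exactly one particle in $\{x_i,x_{i+1}\}$, and $h(i+1)=h'(i+1)$. So these particles are $\lambda_k$ and $\mu_{k+p}$ for some $k$.

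Place both particles at the same point $x\in[x_i,x_{i+1}]$ and keep the others fixed.
The relation $\mu\preceq_p\lambda$ still holds, so we can integrate \eqref{eq:drift} over $x$.
The masses of $x_i$ and $x_{i+1}$ are the same for the two models.
We conclude that the odds of $x_{i+1}$ against $x_i$ are no larger for $\mu_{k+p}$ than for $\lambda_k$.
Thus if the step puts $\mu_{k+p}$ at $x_{i+1}$, it also puts $\lambda_k$ there, and $h'\le h$ is preserved.
\end{proof}

\subsection{Gradient bound for the spherical integral}

We need the function
\begin{equation}\label{eq:phi}
	\phi(s):=\int_0^1e^{-s\tau}(\tau(1-\tau))^{\theta-1}d\tau .
\end{equation}
Let $\langle\cdot\rangle$ denote the average with respect to the normalized integrand, and set $r(s):=\langle\tau\rangle$ and $y(s):=s\,r(s)$.
We claim that for $\beta\ge1$,
\begin{equation}\label{eq:y}
	y(s)<\beta\qquad\text{for all }s\ge0 .
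\end{equation}
Integration by parts gives $\theta(1-2r)=s\langle\tau-\tau^2\rangle$. Since $r'=r^2-\langle\tau^2\rangle$, we obtain
\begin{equation*}
	y'=r+\theta(1-2r)-y(1-r).
\end{equation*}
We have $y(0)=0$, and $r(s)<1/2$ for $s>0$.
At a point where $y=2\theta$, the equation gives $y'=r-\theta<0$.
So there is no first such point, and \eqref{eq:y} follows.

The next proposition shows that the force of the source on $\lambda_k$ is no greater than the repulsion from $p$ or $q$ extreme eigenvalues, whatever the size of the source.

\begin{prop}\label{prop:gradient}
Let $\beta\in\{1,2,4\}$ and $\lambda\in\CC_d$. If $A$ has at most $p$ positive and at most $q$ negative eigenvalues, then
\begin{align}
	\frac{\partial}{\partial\lambda_k}\log S(a,\lambda)&\le\sum_{j\le p}\frac{\beta}{\lambda_j-\lambda_k}&&\text{for }k>p, \label{eq:upper}\\
	\frac{\partial}{\partial\lambda_k}\log S(a,\lambda)&\ge-\sum_{j>d-q}\frac{\beta}{\lambda_k-\lambda_j}&&\text{for }k\le d-q. \label{eq:lower}
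\end{align}
\end{prop}

\begin{proof}
Since $S$ is symmetric in $\lambda$ and $S(a,\lambda)=S(-a,-\lambda)$, it is enough to prove \eqref{eq:upper}.
Its left-hand side is $\E X_{kk}$, where $X=UAU^*$ and $U$ has density proportional to $e^{\Tr(\Lambda X)}$.
If $p=0$, then $X\le0$ and we are done. Let $p\ge1$.

We first reduce to the case $d=k=p+1$.
Let $J=\{1,\dots,p,k\}$. In the integrals defining $\E X_{kk}$, replace $U$ by $VU$, where $V$ is integrated over the copy of $\UU_{p+1}$ acting on the coordinates in $J$.
For fixed $U$, the density of $V$ is proportional to $e^{\Tr(\Lambda_JVX_JV^*)}$, where the subscript denotes the principal submatrix.
This is the same problem in dimension $p+1$ with source $X_J$, and $X_J$ has at most $p$ positive eigenvalues by the min-max principle.
The bound to be proved does not depend on the source, so we can average it over $U$.

So let $d=k=p+1$. Adding multiples of $I$ to $A$ or $\Lambda$ does not change the law of $U$.
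The smallest eigenvalue of $A$ is not positive, so subtracting it from $A$ can only increase $X_{kk}$.
We may thus assume that
\begin{equation*}
	A=\alpha\oplus0,\qquad \Lambda=L\oplus0,\qquad L=\diag(\lambda_j-\lambda_k)_{j=1}^p ,
\end{equation*}
where $\alpha\ge0$ is diagonal. By continuity we may assume that $\alpha>0$.

Let $u=(v,v_0)\in\F^p\times\F$ be the last column of $U^*$, and set $z:=\alpha^{1/2}v$. Then $X_{kk}=|z|^2$.
If $U'$ and $X'$ are the upper left $p\times p$ blocks of $U$ and $X$, then $X'=U'\alpha U'^*$ and $U'^*U'=I-vv^*$.
Hence $X'$ has the same eigenvalues as $\alpha^{1/2}U'^*U'\alpha^{1/2}=\alpha-zz^*$.
Under the Haar measure, $u$ is uniform on the unit sphere, and the law of $X'$ given $u$ is invariant under conjugation by $\UU_p$.
So under the Haar measure we may represent $X'$ as $V^*(\alpha-zz^*)V$, with $V$ uniform on $\UU_p$ and independent of $u$.
Setting $Y:=VLV^*$, we have
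\begin{equation*}
	\Tr(\Lambda X)=\Tr(LX')=\Tr(Y\alpha)-v^*Tv,\qquad T:=\alpha^{1/2}Y\alpha^{1/2}>0 .
\end{equation*}
Now reweight by $e^{\Tr(\Lambda X)}$ and condition on $Y$. The density of $u$ on the unit sphere becomes proportional to $e^{-v^*Tv}$.

Let $v_1,\dots,v_p$ be the coordinates of $v$ in an orthonormal eigenbasis of $T$, with eigenvalues $t_1,\dots,t_p$.
By sign changes, $\E[v_i\bar v_j\mid Y]=0$ for $i\neq j$.
Condition further on all coordinates other than $v_i$ and $v_0$. This fixes $\varrho:=|v_i|^2+|v_0|^2$, and the density of $\tau=|v_i|^2/\varrho$ is proportional to the integrand of \eqref{eq:phi} with $s=t_i\varrho$.
So the conditional mean of $t_i|v_i|^2$ is $y(t_i\varrho)$, which is less than $\beta$ by \eqref{eq:y}.
Therefore $\E[vv^*\mid Y]\le\beta T^{-1}$, that is, $\E[zz^*\mid Y]\le\beta Y^{-1}$.
Taking the trace gives $\E X_{kk}\le\beta\Tr L^{-1}$, which is \eqref{eq:upper}.
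\end{proof}

\subsection{Brownian bridge representation}

\begin{prop}\label{prop:bridge}
Let $\beta\in\{2,4\}$, and let $a\in\R^d$ and $b\in\R^{d'}$ be decreasing. If $b\preceq_pa$, then $F_b\preceq_pF_a$.
\end{prop}

The proof uses the standard representation of Dyson's Brownian motion by independent Brownian motions with an inverse square interaction.
This interaction is convex precisely when $\beta\ge2$, a fact used for a different purpose in \cite{Wu}.

A function $f\ge0$ on $\R^n$ is called MTP$_2$ if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
Nonnegative functions of one coordinate are MTP$_2$, and so are log-concave functions of the difference of two coordinates.
The property is preserved by products and by integrating out coordinates \cite{KR}.

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
Replacing $a_j$ by $a_j-\delta j$ and $b_j$ by $b_j-\delta j$, and letting $\delta\downarrow0$ at the end, we may assume that $a\in\CC_d$ and $b\in\CC_{d'}$.

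Consider Brownian motion on $\HH_d$ started at $A$, with density proportional to $e^{-\Tr(M-A)^2/2}$ at time $1$.
Its eigenvalues at time $1$ have density $c\,e^{-(|a|^2+|\lambda|^2)/2}F_a(\lambda)$.
The eigenvalue process is a Brownian motion with drift $\nabla\log\Delta^\theta$ which never leaves $\CC_d$ (\cite{Dyson}, \cite[Section 4.3]{AGZ}).
We have
\begin{equation*}
	\frac{\nabla^2\Delta^\theta}{2\Delta^\theta}=\sum_{i<j}\frac{\theta(\theta-1)}{(x_i-x_j)^2}=:\mathcal V(x)\ge0 .
\end{equation*}
Apply Girsanov's theorem up to the exit times from compact subsets of $\CC_d$. It shows that the density of this process on $[0,1]$ with respect to Wiener measure is $\Delta(X(1))^\theta\Delta(a)^{-\theta}e^{-\int_0^1\mathcal V(X)dt}$ on paths $X$ that stay in $\CC_d$, and zero on other paths.
Conditioning on the endpoint, we obtain
\begin{equation}\label{eq:FK}
	F_a(\lambda)=c(a)\Delta(\lambda)^\theta\Psi(a,\lambda),\qquad \Psi(a,\lambda):=e^{a\cdot\lambda}Q(a,\lambda),
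\end{equation}
where
\begin{equation}\label{eq:Q}
	Q(a,\lambda):=\E\Big[e^{-\int_0^1\mathcal V(X(t))dt}\,;\ X(t)\in\CC_d\text{ for }0\le t\le1\Big].
\end{equation}
Here $X(t)=(1-t)a+t\lambda+\omega(t)$, and $\omega$ is a standard Brownian bridge in $\R^d$.
The minimum of each $X_i-X_{i+1}$ is almost surely nonzero.
So $Q$ is continuous on $\CC_d\times\CC_d$ by dominated convergence, and \eqref{eq:FK} holds at every point there. In particular $Q$ is positive, and smooth in $\lambda$.

Let $\psi_n(x):=e^{-\theta(\theta-1)/(nx^2)}$ for $x>0$ and $\psi_n(x):=0$ for $x\le0$. This function is log-concave because $\theta\ge1$.
Let $Q_n$ be the expectation of $\prod_{l=1}^{n-1}\prod_{i<j}\psi_n(X_i(l/n)-X_j(l/n))$. Again by dominated convergence, $Q_n\to Q$.
Up to a constant, $e^{-|a-\lambda|^2/2}Q_n(a,\lambda)$ equals
\begin{equation*}
	\int\prod_{l=1}^{n}e^{-n|x^l-x^{l-1}|^2/2}\prod_{l=1}^{n-1}\prod_{i<j}\psi_n(x_i^l-x_j^l)\,dx^1\cdots dx^{n-1},\qquad x^0=a,\quad x^n=\lambda ,
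\end{equation*}
which is MTP$_2$ in $(a,\lambda)$. Hence $\Psi$ satisfies the MTP$_2$ inequality on $\CC_d\times\CC_d$.
Mark the coordinate $\lambda_k$, and for small $\epsilon>0$ set
\begin{equation*}
	\rho(a,\lambda):=\frac{\Psi(a,\lambda+\epsilon e_k)}{\Psi(a,\lambda)}=e^{\epsilon a_k}\frac{Q(a,\lambda+\epsilon e_k)}{Q(a,\lambda)} .
\end{equation*}
The MTP$_2$ inequality for the points $(a,\lambda+\epsilon e_k)$ and $(a',\lambda')$ gives
\begin{equation}\label{eq:mono}
	\rho(a,\lambda)\le\rho(a',\lambda')\qquad\text{if } a\le a',\ \lambda\le\lambda' \text{ and }\lambda_k=\lambda'_k .
\end{equation}

Now let $\mu\preceq_p\lambda$ and $\mu_{k+p}=\lambda_k$, and mark these two coordinates.
Let $\tilde b,\tilde\mu$ consist of the last $d'-p$ coordinates of $b,\mu$, and let $\tilde a,\tilde\lambda$ consist of the first $d'-p$ coordinates of $a,\lambda$.
We claim that
\begin{equation}\label{eq:chain}
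	\rho(b,\mu)\le\rho(\tilde b,\tilde\mu)\le\rho(\tilde a,\tilde\lambda)\le\rho(a,\lambda).
\end{equation}
The middle inequality is \eqref{eq:mono}.
For the first, add $t>0$ to the first $p$ coordinates of both $b$ and $\mu$. By \eqref{eq:mono} this does not decrease $\rho$.
In \eqref{eq:Q} it translates the first $p$ bridges by $t$.
As $t\to\infty$, dominated convergence shows that $Q$ tends to $Q(\tilde b,\tilde\mu)$ times a positive factor that depends only on the first $p$ coordinates. This factor cancels in $\rho$, and the first inequality follows.
The last inequality is obtained in the same way, by sending the last $d-d'+p$ coordinates of $a$ and $\lambda$ to $-\infty$.

Letting $\epsilon\downarrow0$ in \eqref{eq:chain} gives $\partial_{\mu_{k+p}}\log\Psi(b,\mu)\le\partial_{\lambda_k}\log\Psi(a,\lambda)$.
Together with \eqref{eq:vdm} and \eqref{eq:FK}, this proves \eqref{eq:drift}.
\end{proof}

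\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:vdm} by $\beta$, with $d'=d$.
Combined with \eqref{eq:upper} at the point $\mu$, it gives $F_a\preceq_pF_0$.
With $q$ in place of $p$, and combined with \eqref{eq:lower} at the point $\lambda$, it gives $F_0\preceq_qF_a$.
By Proposition~\ref{prop:coupling}, we can construct a matrix $M$ distributed as $M_A$, with eigenvalues $\mu$, together with a vector $\lambda$ distributed as the eigenvalues of $M_0$, so that \eqref{eq:interlace} holds.

We next find $K\in\HH_d$ with eigenvalues $\lambda$ such that $M-K$ has at most $p$ positive and at most $q$ negative eigenvalues.
We use the classical converse of interlacing: if $\nu,\nu'\in\R^d$ satisfy $0\le N_{\nu'}-N_\nu\le1$, then $\nu'$ is the spectrum of $\diag(\nu)+vv^*$ for some real vector $v$ \cite[Section 4.3]{HJ}.
The functions
\begin{equation*}
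	\max\{N_\lambda,\min\{N_\mu,N_\lambda+l\}\},\qquad l=0,\dots,p,
\end{equation*}
are counting functions of vectors in $\R^d$, and they increase from $N_\lambda$ to $\max\{N_\lambda,N_\mu\}$ in steps of at most $1$.
So the spectrum $\lambda\vee\mu$ is reached from $\diag(\lambda)$ by adding a nonnegative matrix of rank at most $p$.
Likewise it is reached from $M$ by adding a nonnegative matrix of rank at most $q$.
The two sums are unitarily conjugate, and this yields $K$.
The admissible $K$ form a nonempty compact set whose graph over $(M,\lambda)$ is closed, so $K$ can be chosen measurably.

It remains to correct the eigenvectors. We may assume that the range of $A$ is spanned by $e_1,\dots,e_m$.
For distinct unit vectors $x,x'$, set $v=x-x'$. The Householder matrix $I-v(v^*x)^{-1}v^*$ is unitary because $v^*x+x^*v=|v|^2$. It maps $x$ to $x'$ and fixes every vector orthogonal to both.
Applying this to the first $m$ columns in turn, we factor any $U\in\UU_d$ measurably as
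\begin{equation*}
	U=Rg,\qquad \rank(R-I)\le m,\qquad ge_j=e_j\quad(1\le j\le m),
\end{equation*}
where $R$ is a product of at most $m$ Householder matrices.

Take $U$ uniform on $\UU_d$ and independent of $(M,K)$. Then $UKU^*$ is distributed as $M_0$.
Since $g$ commutes with $A$ and is independent of $M$, the matrix $gMg^*$ is distributed as $M_A$.
These two matrices satisfy \eqref{eq:main} with $P=U(M-K)U^*$.
Finally,
\begin{equation*}
	M_A-M_0=R^*PR+(R^*-I)M_0R+M_0(R-I),
\end{equation*}
and each term has rank at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We arrange that the source moves $m$ eigenvalues from the middle of the spectrum to a position above its top.
For small $\eta>0$, choose sets $T_2,T_1,T_0,T_{-1}$ of $m,m,d-2m,m$ distinct points, with $T_i$ within distance $\eta$ of $i$.
Let $\gamma$ be the least distance between two of these points, and let $\delta=\gamma/(3d)$.
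Let $w$ give mass $e^{-2\delta t}$ to each point of $T_2$, mass $e^{-\delta t}$ to each point of $T_0$, and mass $1$ to the other points.
Take $A=t\Pi$, where $\Pi=I_m\oplus0$, and let $t\to\infty$.

With probability tending to $1$, the spectrum of $M_0$ consists of the $d$ heaviest points, which form $T_1\cup T_0\cup T_{-1}$.
For $M_A$ we apply Laplace's method to \eqref{eq:joint}.
On matrices with eigenvalues $\lambda\in\CC_d$, the maximum of $\Tr(\Pi M)$ is $\lambda_1+\dots+\lambda_m$, and it is attained exactly when the top $m$ eigenvectors span the range of $\Pi$.
A spectrum that does not contain $T_2$ loses at least $\gamma$ in this sum, while the masses change the exponential rate by at most $2\delta d<\gamma$.
Among the spectra that contain $T_2$, the heaviest omit $m$ points of $T_0$.

For each $\eta$ in a sequence tending to $0$, take $t$ large and then smooth $w$.
We obtain a sequence of sources, and of weights supported in $[-2,3]$, with the following two properties.
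The matrix $2I-M_0$ converges in law to a unitarily invariant matrix $Y$ with eigenvalues $1,2,3$ of multiplicities $m,d-2m,m$.
Every subsequential limit of $2I-M_A$ is of the form $0_m\oplus Y'$, where $Y'$ has eigenvalues $1,2,3$ of multiplicities $m,d-3m,m$.

If the theorem were false, every member of the sequence would have a coupling with $\Prob(\rank(M_A-M_0)<3m)\ge\epsilon$.
This event is closed, so in some limiting coupling $\rank(Y-0_m\oplus Y')<3m$ would hold with probability at least $\epsilon$.
Write $Y$ in blocks of sizes $m$ and $d-m$. Since $Y_{11}>0$,
\begin{equation*}
	\rank(Y-0_m\oplus Y')=m+\rank(\Sigma-Y'),\qquad \Sigma:=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}.
\end{equation*}
The inverse of $\Sigma$ is the compression of $Y^{-1}$ to $\ker\Pi$.
Almost surely this subspace of codimension $m$ meets the eigenspaces of $Y$ for $1$ and for $3$ only at $0$. Hence $I<\Sigma<3I$ strictly.
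So $\Sigma-Y'$ is positive definite on the eigenspace of $Y'$ for $1$, and negative definite on its eigenspace for $3$.
Its rank is therefore at least $2m$ almost surely, a contradiction.
\end{proof}

\begin{rmk}\label{rmk:two}
Let $w$ have exactly $d\ge2$ atoms $x_1<\dots<x_d$, and take $A=t\diag(1,2,\dots,d)$ and $B=t\diag(d+1,2,\dots,d)$.
As $t\to\infty$, Laplace's method gives $M_A\to\diag(x_1,\dots,x_d)$ and $M_B\to\diag(x_d,x_1,\dots,x_{d-1})$ in probability.
So for large $t$, and after smoothing, $M_B-M_A$ is invertible with high probability in every coupling, although $B-A$ has rank one.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Part (a) follows from Propositions~\ref{prop:coupling} and~\ref{prop:bridge}, since $b\preceq_pa$ and $a\preceq_qb$.

For (b), take $d=2$, the measure $w=\kappa\delta_0+\delta_{-1}+\delta_{-2}$ and the source $\diag(t,0)$.
From \eqref{eq:S} and \eqref{eq:phi} we have $S((t,0),(0,-x))=\phi(tx)/\phi(0)$. Hence
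\begin{equation}\label{eq:prob}
	\lim_{\kappa\to\infty}\Prob(\lambda_2>-3/2)=\frac{\phi(t)}{\phi(t)+2^\beta\phi(2t)} .
\end{equation}
Watson's lemma gives $\phi(s)=\Gamma(\theta)s^{-\theta}(1+\theta(1-\theta)s^{-1}+O(s^{-2}))$ as $s\to\infty$, so that
\begin{equation*}
	\frac{\phi(t)}{\phi(2t)}=2^\theta\Big(1+\frac{\theta(1-\theta)}{2t}+O(t^{-2})\Big).
\end{equation*}
For $\theta=1/2$ this ratio approaches its limit from above.
So there are $0<t<t'$ such that \eqref{eq:prob} is strictly smaller at $t'$ than at $t$.
The strict inequality persists for large finite $\kappa$ and after smoothing.
For the resulting weight $\Prob(\mu_2>-3/2)<\Prob(\lambda_2>-3/2)$, which rules out a coupling with $\lambda_2\le\mu_2$.
\end{proof}

\end{document}
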